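\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Pro}{\mathsf{P}}
\newcommand{\Exp}{\mathsf{E}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{Sharp Prophet Inequalities for Multiple Sequences\\ Under Observation Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A player faces $M$ independent sequences, each of $n$ nonnegative i.i.d.\ random variables, and can observe only $K$ of them at each instant. The player irrevocably selects at most one observed element per sequence and receives the sum of the selections. We compare the player with a prophet who samples adaptively under the same constraint, but keeps the largest observation of every sequence. We show that the single-sequence Hill--Kertz constant $\Gamma\approx0.745$ remains the sharp ratio at both ends of the range of $K$. For $K=1$ and any number of sequences, the ratio is at least $\Gamma$ for a Poisson horizon, and at least $\Gamma(1-0.8/\sqrt n)$ for horizon $n$. For all $K$ above an absolute constant, and for every $M$ and $n$, the worst ratio equals exactly that of one sequence of length $n$. For every $K$, the ratio is at least $\Gamma(1-1/\sqrt{2\pi K})$. These results require moving observations between sequences during the procedure. Fixing the sample sizes in advance guarantees exactly $1-1/e$ of the optimal reward, and not $0.745$ as previously claimed.
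\end{abstract}

\section{Introduction}
Many systems watch several streams of opportunities and have to commit to one opportunity in each. Examples include posted pricing in parallel markets \cite{alaei,correa}, the timing of computational sprints on microchips \cite{huang}, and the choice of one response per prompt from a language model \cite{raman}. When the streams share a limited capacity for inspection, the stopping problems are coupled, because a selection in one stream releases capacity for the others.

Tsopelakos and Milenkovic \cite{tm} modeled this situation by $M$ independent i.i.d.\ sequences of length $n$, of which $K$ are observed at each instant. For one sequence, the Prophet Inequality states that optimal stopping earns at least $\Gamma\approx0.745$ of the expected maximum, and the constant is sharp \cite{hk,kertz,correa}. The aim of \cite{tm} was to carry this constant over to the constrained problem. They decouple the sequences by fixing the sample sizes in advance, and claim that this earns $0.745$ of the optimal reward. Their proof bounds the optimal reward by that of a prophet whose sample sizes are also fixed. However, an adaptive player can beat such a prophet, and the claim is false. We show that the exact guarantee of decoupling is $1-1/e$, a constant familiar from other adaptivity gaps \cite{an}.

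This leaves open whether the Prophet Inequality survives observation constraints at all. A prophet who sees all elements is too strong: with rare Bernoulli elements, the ratio tends to $K/M$. We therefore consider the prophet who obeys the constraint, samples \emph{adaptively}, and keeps the largest observation of each sequence. This is the classical prophet when $K=M$, and it dominates both the optimal player and the prophet of \cite{tm}. It leaves a sequence after seeing a good element, so the horizon of each sequence depends on the data, and the single-sequence inequality cannot be applied term by term.

Our main result is that for $K=1$, where all sequences compete for one budget of $n$ observations, the worst ratio still converges to $\Gamma$ as $n\to\infty$, uniformly in $M$. Our second result is that for $K\ge10^9$ the worst ratio is exactly the single-sequence constant, for every $M$ and $n$. We do not determine the exact constant for the intermediate values of $K$. For those we prove a bound within a factor $1-1/\sqrt{2\pi K}$ of the best possible, and never below $1-1/e$.

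The constant $\Gamma$ is known to be sharp for one Poisson stream \cite{allaart} and, recently, for non-identical variables inspected in a chosen order \cite{pt}. The role of recall in related models is surveyed in \cite{cgz}. These works concern a single selection, with no budget to divide. Our proof for $K=1$ uses the value of a modified prophet as a potential, and verifies a dynamic programming inequality level by level. Potentials of this general type are used for matroids in \cite{eh}, where it is also shown that a fixed multiple of the prophet's remaining value cannot certify a ratio above $0.6768$, even for one sequence. Our potential instead evolves along Kertz's differential equation. For large $K$, we combine the rank thresholds of \cite{correa} with a relaxation in expectation, as in \cite{alaei}, and with contention resolution \cite{yan,cvz}.

Section II formulates the problem, and Section III determines the exact ratio of the decoupling approach. Section IV proves the inequality for $K=1$, and Section V treats general $K$. Section VI gives the examples which show that the constants are tight.

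\section{Problem formulation}
Let $X_i(k)$, $i\in[M]$, $k\in[n]$, be independent, nonnegative and integrable random variables. For each $i$ they have a common known tail $\bar F_i(v):=\Pro(X_i(k)>v)$. Fix $1\le K\le M$. A \emph{sampling rule} $R$ chooses at each instant $k$ a set $R(k)\subseteq[M]$ of size $K$, based on the earlier observations, and observes $X_i(k)$ for $i\in R(k)$. A \emph{policy} also decides at once which observed elements to select, with at most one selection per sequence. We write $\tau_i$ for the instant of selection in sequence $i$, and set $X_i(\tau_i):=0$ if there is none. Independent randomization is allowed. The rewards of the player and the prophet are
\begin{equation*}
V:=\sup_{R,\tau}\sum_{i=1}^M\Exp[X_i(\tau_i)],\qquad
W:=\sup_{R}\sum_{i=1}^M\Exp\Big[\max_{k:\,i\in R(k)}X_i(k)\Big],
\end{equation*}
where an empty maximum is $0$. Clearly $V\le W$, with equality for $n=1$.

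Let $\gamma_n$ be the infimum of $V/W$ for $M=K=1$. Let $\Gamma:=1/\beta$, where $\beta\approx1.3415$ solves
\begin{equation}\label{kertz}
\int_0^1\frac{dz}{z(1-\ln z)+\beta-1}=1 .
\end{equation}
It is known that $\gamma_n\ge\Gamma$ for all $n$ \cite{correa}, and that $\gamma_n\to\Gamma$ \cite{kertz}. Since all sequences but one may vanish, no ratio above $\gamma_n$ can be guaranteed for any $M$ and $K$. We also write
\begin{equation*}
\delta_l:=l^le^{-l}/l!\le1/\sqrt{2\pi l}.
\end{equation*}

By randomizing at atoms, we attach to each observation of sequence $i$ a \emph{rank}, uniform on $[0,1]$, such that a.s.\ the observation exceeds $v$ exactly when its rank is below $\bar F_i(v)$. Suppose that a sampling rule observes sequence $i$ an expected number $nx_i$ of times. The probability that it sees a rank below $t$ in that sequence is at most
\begin{equation*}
H(x_i,t):=\min\{nx_it,\;1-(1-t)^n\}.
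\end{equation*}
The first term is the expected number of such observations, and the second is the probability that such an element exists. Hence
\begin{equation}\label{relax}
W\le B:=\max\Big\{\sum_{i=1}^M\int_0^\infty H(x_i,\bar F_i(v))\,dv\;:\;x\in[0,1]^M,\ \sum_{i=1}^Mx_i=K\Big\},
\end{equation}
which is a separable concave maximization problem.

\section{The Decoupling Approach}
A \emph{decoupled} policy fixes integers $0\le n_i\le n$ with sum $Kn$, and solves a separate stopping problem with $n_i$ observations for each sequence. Any such integers can be scheduled, by filling a $K\times n$ table row by row. Let $V_d$ be the best reward of a decoupled policy.

\begin{theorem}\label{dec}
We have $V_d\ge(1-1/e)W\ge(1-1/e)V$. For every $K$, the infimum of $V_d/V$ over $M$, $n$ and the distributions equals $1-1/e$.
\end{theorem}
\begin{IEEEproof}
Let $x$ attain \eqref{relax}. Round the numbers $l_i:=nx_i$ at random to adjacent integers $n_i$, keeping their means and their sum. In sequence $i$, select the first observation of rank at most $\min\{1,1/l_i\}$. If $l_i\le1$, a selection occurs with probability $l_i$. If $l_i>1$, no selection occurs with probability
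\begin{equation*}
(1-1/l_i)^{\lfloor l_i\rfloor}\big(1-(l_i-\lfloor l_i\rfloor)/l_i\big)\le1/e .
\end{equation*}
The selected rank is uniform below the threshold. In both cases, a rank below $t$ is therefore selected with probability at least $(1-1/e)\min\{1,l_it\}\ge(1-1/e)H(x_i,t)$. Thus some outcome of the rounding earns at least $(1-1/e)B$. The matching example is in Section~\ref{bern}.
\end{IEEEproof}

\textit{Remark}: This contradicts \cite[Theorem 3.1]{tm}. The step that fails there is inequality (16), in which the numbers of observations are treated as if they did not depend on the observed values.

\section{The Relaxed Prophet Approach}
Throughout this section $K=1$. We write $V(k)$, $W(k)$ for the rewards with horizon $k$, and $N$ for a Poisson random variable with mean $n$. Let $\xi_1,\ldots,\xi_M$ be independent exponential random variables with mean $1$. For $h\ge0$ and $\mu\in[0,\infty)^M$, define
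\begin{equation*}
\Phi_h(\mu):=\Exp\min\Big\{1,\sum_{i=1}^M\mu_i(h+\xi_i)\Big\}.
\end{equation*}
The approach has three steps.
\begin{enumerate}[(i)]
\item We bound the prophet's reward by an integral of $\Phi_0$ along a \emph{chain}, i.e., a set of vectors that is totally ordered coordinatewise.
\item For each $h>0$, we prove one inequality for $\Phi_h$ that holds along the entire chain.
\item We let $h$ grow from $0$ to $\infty$, and deduce that a weighted integral of $\Phi_h$ stays below the player's value.
\end{enumerate}

\subsection{The reward of the prophet}
The function $g_i(z):=\Exp(X_i(1)-z)^+$ is convex and nonincreasing on $\mathbb R$. For $c\ge0$, let $z_i(c):=\inf\{z\ge0:g_i(z)\le c\}$ be the reservation value \cite{weitzman}. For $c>0$, set
\begin{equation*}
\mu_i(c):=\frac{1}{n\,\Pro(X_i(1)\ge z_i(c))}\quad\text{if } c<g_i(0),\qquad \mu_i(c):=0\quad\text{otherwise}.
\end{equation*}
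Each $\mu_i(c)$ is nonincreasing in $c$, so the vectors $\mu(c)$ form a chain. Differentiating the inverse of $g_i$ gives
\begin{equation}\label{res}
z_i(\lambda)=n\int_\lambda^\infty\mu_i(c)\,dc,\qquad\lambda\ge0 .
\end{equation}

\begin{lemma}\label{prophet}
Both $\Exp W(N)$ and $(1-\delta_n)W(n)$ are at most $n\int_0^\infty\Phi_0(\mu(c))\,dc$.
\end{lemma}
\begin{IEEEproof}
We may generate the successive observations of each sequence from an infinite i.i.d.\ list. Observing sequence $i$ when its current maximum is $z$, initially $0$, raises the prophet's reward in conditional mean by
\begin{equation*}
g_i(z)=\int_0^\infty\mathbf 1\{z<z_i(c)\}\,dc .
\end{equation*}
Let $G_i(c)$ be the position of the first entry of list $i$ that is at least $z_i(c)$, with $G_i(c):=0$ if $z_i(c)=0$. The indicator equals $1$ for at most $G_i(c)$ observations of sequence $i$. With $G(c):=\sum_iG_i(c)$, we get
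\begin{equation*}
W(k)\le\int_0^\infty\Exp\min\{k,G(c)\}\,dc .
\end{equation*}
The nonzero $G_i(c)$ are independent and geometric, with means $n\mu_i(c)$. Hence the $G(c)$-th point of an independent unit Poisson process has the law of $n\sum_i\mu_i(c)\xi_i$. Optional stopping at the minimum of this point and $n$ gives $\Exp\min\{N,G(c)\}=n\Phi_0(\mu(c))$, which proves the first bound. The second follows from $\min\{N,G\}\ge\min\{N/n,1\}\min\{n,G\}$ and $\Exp\min\{N/n,1\}=1-\delta_n$.
\end{IEEEproof}

\subsection{An inequality along a chain}
In this subsection we fix $h>0$ and $s\ge e^h/3$, and set
\begin{equation*}
a:=\frac1{1+h+s},\qquad C:=\frac{(1+h)(2+h)}2 .
\end{equation*}
For a vector $\mu$, we write
\begin{gather*}
m:=\sum_i\mu_i,\qquad\theta_i:=h\mu_i,\qquad\sigma:=1-hm,\qquad S:=\sum_i\mu_i\xi_i,\qquad S_i:=S-\mu_i\xi_i,\\
p:=\Pro(S<\sigma),\quad I:=\Exp(\sigma-S)^+,\quad r_i:=\Exp(\sigma+\theta_i-S_i)^+,\quad J_i:=\int_\sigma^{\sigma+\theta_i}\Pro(S_i<t)\,dt .
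\end{gather*}
Let $D_i$ be the decrease of $\Phi_h(\mu)$ when $\mu_i$ is replaced by $0$, so that $D_i=r_i-I$. By the memoryless property, for every real $t$,
\begin{equation}\label{mem}
\Exp(t-S_i)^+-\Exp(t-S)^+=\mu_i\Pro(S<t),\qquad\Exp(S-t)^+\ge\mu_i\Pro(S\ge t).
\end{equation}
It follows that
\begin{equation}\label{ids}
\Phi_h=1-I,\qquad\partial_h\Phi_h=mp,\qquad r_i=I+\mu_ip+J_i,\qquad D_i=\mu_ip+J_i .
\end{equation}
For $t\ge0$, concavity gives $\sum_i(\min\{t,S\}-\min\{t,S_i\})\le\min\{t,S\}$. Summing the identity in \eqref{mem} over $i$ thus yields
\begin{equation}\label{nbue}
m\,\Pro(S<t)\le t-\Exp(t-S)^+,\qquad t\ge0 .
\end{equation}

\begin{lemma}\label{two}
If $\mu_j\le\mu_l$ for some $l\ne j$, then $(1+h)J_j-h\theta_j\le C\mu_jp$.
\end{lemma}
\begin{IEEEproof}
Assume $\mu_j>0$. Since $S_j$ contains the independent summand $\mu_l\xi_l$,
\begin{equation*}
\Pro(S_j\ge t+y)\ge e^{-y/\mu_j}\,\Pro(S_j\ge t),\qquad t\in\mathbb R,\ y\ge0 .
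\end{equation*}
Write $\Pro(S_j\ge\sigma)=e^{-z}$. Using this bound to the right and to the left of $\sigma$, we obtain
\begin{equation*}
J_j\le\mu_j\big(h-(1-e^{-h})e^{-z}\big),\qquad p\ge\int_0^ze^{-y}(1-e^{y-z})\,dy=1-(1+z)e^{-z}.
\end{equation*}
With $A:=(1+h)(1-e^{-h})$, it suffices to show that $Ae^{-z}+C(1-(1+z)e^{-z})\ge h$. The left side is smallest at $z_0:=A/C$, where it equals $C(1-e^{-z_0})$.

Let $\varphi(y):=y/(1-e^{-y})$, which satisfies $1+y/2\le\varphi(y)\le1+y/2+y^2/12$. Then
\begin{equation*}
z_0=\frac{2h}{(2+h)\varphi(h)},\qquad C(1-e^{-z_0})=\frac{h(1+h)}{\varphi(h)\varphi(z_0)} .
\end{equation*}
Moreover, $\varphi(h)=h+h/(e^h-1)\le h+6/(6+3h+h^2)$. Therefore
\begin{align*}
\varphi(h)\varphi(z_0)&\le h+\frac6{6+3h+h^2}+\frac h{2+h}+\frac{2h^2}{3(2+h)^3}\\
&=1+h-\frac{2h^2}{2+h}\Big(\frac1{6+3h+h^2}-\frac1{3(2+h)^2}\Big)\le1+h,
\end{align*}
which proves the claim.
\end{IEEEproof}

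For a given $\mu$, let the index $1$ denote a largest coordinate, and set
\begin{equation*}
m':=m-\mu_1,\qquad\theta':=hm',\qquad q:=\Pro(S_1<1-\theta'),\qquad\Delta:=(1+h)\sum_iJ_i-h-s(I+mp).
\end{equation*}
Note that $\sigma+\theta_1=1-\theta'$.

\begin{lemma}\label{def}
If $\mu\ne0$, then $\Delta\le\theta_1q$ and $\Delta\le(r_1-\theta'q)^+$.
\end{lemma}
\begin{IEEEproof}
If $\theta'\ge1$, all $J_i$ vanish and $\Delta<0$. Assume $\theta'<1$, and let $Z:=J_1/\theta_1\le q$. For $j\ne1$, the variable $S_j$ is stochastically larger than $S_1$, and $\theta_j\le\theta_1$. Hence $J_j\le\theta_jZ\le\theta_j$. Together with Lemma~\ref{two}, this gives
\begin{equation}\label{Y}
Y:=\sum_{j\ne1}\big((1+h)J_j-h\theta_j\big)\le\min\{\theta'Z,\;Cm'p\}.
\end{equation}
By definition, $\Delta=(1+h)J_1-h(1-\theta')+Y-s(I+mp)$. Applying \eqref{nbue} to $S_1$ gives $1-\theta'\ge m'q+r_1$, and \eqref{ids} gives $r_1\ge J_1+\mu_1p$. Thus
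\begin{equation}\label{main}
\Delta\le J_1-\theta'q+Y-(h\mu_1+sm)p .
\end{equation}
Since $Y\le\theta'q$, we get $\Delta\le J_1\le\theta_1q$, which is the first claim.

If $(C-s)m'\le(1+h+s)\mu_1$, we insert $J_1\le r_1-\mu_1p$ and $Y\le Cm'p$ in \eqref{main}, and obtain $\Delta\le r_1-\theta'q$.

Otherwise, $C>s$ and $m'>\mu_1(1+h+s)/(C-s)$. Expanding $e^h$, we find
\begin{align*}
s(1+2C)\ge e^h\big(1+h+\tfrac13h^2\big)&\ge1+2h+\tfrac{11}6h^2+h^3+\tfrac38h^4\\
&\ge1+2h+\tfrac74h^2+h^3+\tfrac14h^4=C(C-h).
\end{align*}
This rearranges both to $C-h-2s\le s/C<1$ and to $(C-s)(C-h-s)\le s(1+h+s)$. The first form implies $m'>\mu_1$, and the second implies $sm'\ge(C-h-s)\mu_1$. Averaging the two bounds in \eqref{Y} with weights $1-\mu_1/m'$ and $\mu_1/m'$ gives $Y\le(\theta'-\theta_1)Z+C\mu_1p$. Since $J_1=\theta_1Z$ and $Z\le q$, inequality \eqref{main} now yields
\begin{equation*}
\Delta\le\big((C-h-s)\mu_1-sm'\big)p\le0,
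\end{equation*}
which completes the proof.
\end{IEEEproof}

In the next lemma, $b_i$ can be read as the rate at which the player selects from sequence $i$. The same rates must serve the whole chain, although the largest coordinate may change along it.

\begin{lemma}\label{key}
For every chain in $[0,\infty)^M$, there is $b\in[0,\infty)^M$ such that every $\mu$ in the chain satisfies
\begin{equation*}
\Xi:=(1-ha)\Phi_h-\partial_h\Phi_h+a\sum_ib_iD_i\;\le\;\min\{1,\,b\cdot\mu\}.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
We take $b_i:=h+1-\omega_i$ for a probability vector $\omega$. The case $\mu=0$ is trivial, so let $\mu\neq0$.

\emph{The bound $\Xi\le b\cdot\mu$.} This holds for every $\omega$. Let $u:=m-\omega\cdot\mu\ge0$ and
\begin{equation*}
L:=\Phi_h-(h+p)m=m(1-p)-\Exp(S-\sigma)^+ .
\end{equation*}
Averaging the inequality in \eqref{mem} with weights $\omega_i$ gives $L\le u(1-p)$. By \eqref{ids}, $D_i\le(h+p)\mu_i$, and hence $\Phi_h-\sum_iD_i\ge L$. Therefore
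\begin{align*}
\Xi&=hm+L-ha\Big(\Phi_h-\sum_iD_i\Big)+a\sum_i(1-\omega_i)D_i\\
&\le hm+(1-ha)(1-p)u+a(h+p)u=hm+(1-asp)u\le b\cdot\mu .
\end{align*}

\emph{The choice of $\omega$.} Substituting \eqref{ids}, and using $\sum_i\omega_iD_i=\sum_i\omega_ir_i-I$, we find
\begin{equation}\label{slack}
(1-\Xi)/a=\sum_i\omega_ir_i-\Delta .
\end{equation}
Let $T:=\sum_{j\ne1}\mu_j(h+\xi_j)=\theta'+S_1$ be the sum with a largest coordinate omitted. Define
\begin{equation*}
\varrho(\mu):=\Exp[\,1-T\mid T<1\,]=r_1/q\quad\text{if }\theta'<1,\qquad\varrho(\mu):=0\quad\text{otherwise}.
\end{equation*}
The function $\varrho$ is continuous, since $T$ has no atom at $1$ and $\varrho\le(1-\theta')^+$.

It is also nonincreasing. Indeed, $\mu\le\tilde\mu$ implies the same inequality for the sorted vectors, so it suffices to increase one summand of $T$. For $0<\nu\le\tilde\nu$, the variable $\nu(h+\xi_j)$ is smaller than $\tilde\nu(h+\xi_j)$ in the likelihood ratio order. This order is preserved by adding an independent variable with a log-concave density, and it implies the stochastic order after conditioning on an interval \cite[Section 1.C]{ss}. Sums of independent shifted exponentials have log-concave densities, and zero coordinates are covered by continuity.

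Extend the chain to a continuous increasing path parametrized by $m\in[0,\infty)$. To do so, add $0$, take the closure, fill the gaps with segments, and append a ray if needed. Along the path, $hm-\varrho(\mu)$ equals $-1$ at $m=0$ and is nonnegative at $m=1/h$. Hence the path has a point $\mu^*$ with $hm^*=\varrho(\mu^*)>0$. We set
\begin{equation*}
\omega:=\mu^*/m^*=h\mu^*/\varrho(\mu^*).
\end{equation*}

\emph{The bound $\Xi\le1$.} Let $\mu$ be in the chain, and let $1$ be the index of its own largest coordinate. If $\mu\le\mu^*$, then $\varrho(\mu)\ge\varrho(\mu^*)$, so $\omega_1\ge\theta_1/\varrho(\mu)$ and $\omega_1r_1\ge\theta_1q$. If $\mu\ge\mu^*$ and $q>0$, then $\varrho(\mu)\le\varrho(\mu^*)$, so $1-\omega_1\le\theta'/\varrho(\mu)$ and $\omega_1r_1\ge(r_1-\theta'q)^+$. If $q=0$, then $\omega_1r_1\ge\theta_1q$ trivially. In all cases Lemma~\ref{def} gives $\omega_1r_1\ge\Delta$, and \eqref{slack} gives $\Xi\le1$.
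\end{IEEEproof}

\subsection{The prophet inequality}

\begin{theorem}\label{one}
Let $K=1$. For all $M$, $n$ and all distributions,
\begin{equation*}
\Exp V(N)\ge\Gamma\,\Exp W(N)\qquad\text{and}\qquad V(n)\ge\frac{1-\delta_n}{1+\delta_n}\,\Gamma\,W(n).
\end{equation*}
In particular, the infimum of $V(n)/W(n)$ over $M$ and the distributions converges to $\Gamma$ as $n\to\infty$.
\end{theorem}
\begin{IEEEproof}
Let $V_\cA(k)$ be the optimal reward from the sequences in $\cA\subseteq[M]$ with $k$ instants left. For $\cA\ne\emptyset$, dynamic programming gives
\begin{equation*}
V_\cA(k+1)=V_\cA(k)+\max_{i\in\cA}g_i\big(V_\cA(k)-V_{\cA\setminus i}(k)\big).
\end{equation*}
For $t\in[0,1]$, let $\bar V_\cA(t)$ be the mean of $V_\cA$ at a Poisson argument with mean $n(1-t)$. By differentiation and Jensen's inequality,
\begin{equation}\label{super}
-\bar V_\cA'\ge n\max_{i\in\cA}g_i(\bar V_\cA-\bar V_{\cA\setminus i}),\qquad\bar V_\cA(1)=0 .
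\end{equation}

Let $h(t)$ solve $h'=1+h+(\beta-1)e^h$ with $h(0)=0$. Substituting $z=e^{-h}$ in \eqref{kertz} shows that $h$ is finite on $[0,1)$ and tends to $\infty$ at $1$. Let $s:=(\beta-1)e^h$, which is at least $e^h/3$, and let $a:=1/h'=1/(1+h+s)$. Then $a(0)=\Gamma$, $a'=-(1-ha)$, and $a\to0$ as $t\to1$. Define
\begin{equation*}
\Psi_\cA(t):=n\,a(t)\int_0^\infty\Phi_{h(t)}(\mu_\cA(c))\,dc,
\end{equation*}
where $\mu_\cA(c)$ is the restriction of $\mu(c)$ to $\cA$. The integrand vanishes for $c\ge\max_ig_i(0)$, and $0\le\partial_h\Phi_h\le1$ by \eqref{nbue}. Thus we may differentiate under the integral, and $\Psi_\cA(t)\to0$ as $t\to1$.

Fix $t\in(0,1)$, and let $\lambda:=\max_{i\in\cA}g_i(\Psi_\cA-\Psi_{\cA\setminus i})$. These differences are nonnegative, so the definition of $z_i$ and \eqref{res} give
\begin{equation*}
na\int_0^\infty D_i\,dc=\Psi_\cA-\Psi_{\cA\setminus i}\ge z_i(\lambda)=n\int_\lambda^\infty\mu_i(c)\,dc,\qquad i\in\cA .
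\end{equation*}
Applying Lemma~\ref{key} to the chain $\{\mu_\cA(c):c>0\}$, we obtain
\begin{equation*}
-\frac{\Psi_\cA'}n=\int_0^\infty\big((1-ha)\Phi_h-\partial_h\Phi_h\big)dc\le\int_0^\infty\min\{1,b\cdot\mu_\cA(c)\}\,dc-\int_\lambda^\infty b\cdot\mu_\cA(c)\,dc\le\lambda .
\end{equation*}
That is,
\begin{equation}\label{sub}
-\Psi_\cA'\le n\max_{i\in\cA}g_i(\Psi_\cA-\Psi_{\cA\setminus i}).
\end{equation}

We show that $\Psi_\cA\le\bar V_\cA$ by induction on $|\cA|$. Both vanish for $\cA=\emptyset$. Wherever $\Psi_\cA>\bar V_\cA$, the induction hypothesis gives $\Psi_\cA-\Psi_{\cA\setminus i}\ge\bar V_\cA-\bar V_{\cA\setminus i}$. As the $g_i$ are nonincreasing, \eqref{super} and \eqref{sub} then give $(\Psi_\cA-\bar V_\cA)'\ge0$. A positive difference could therefore never decrease, yet the difference tends to $0$ as $t\to1$. This proves the induction step. Taking $\cA=[M]$ and $t=0$,
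\begin{equation*}
\Exp V(N)\ge\Gamma\,n\int_0^\infty\Phi_0(\mu(c))\,dc .
\end{equation*}

In view of Lemma~\ref{prophet}, it remains to show that $\Exp V(N)\le(1+\delta_n)V(n)$. For $k>n$, a player with $n$ instants can run the optimal policy for $k$ instants, using real observations at a uniformly random set of $n$ of them and simulated ones elsewhere. The run is independent of this set, so $V(n)\ge(n/k)V(k)$. Hence $V(k)\le V(n)\max\{1,k/n\}$ for all $k$, and $\Exp\max\{1,N/n\}=1+\delta_n$. The last claim follows because the infimum is at most $\gamma_n$.
\end{IEEEproof}

\textit{Remark}: Since $(1-\delta_n)/(1+\delta_n)\ge1-0.8/\sqrt n$, the ratio exceeds $0.745$ for all sufficiently large $n$, whatever the number of sequences.

\section{The Reallocation Approach}
We now consider general $K$, and assume $n\ge2$. The policy consists of the following steps.
\begin{enumerate}[(i)]
\item We compute a maximizer $x$ of \eqref{relax}, and discard the sequences with $x_i=0$.
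\item Each sequence follows its own \emph{plan}, which requests an observation with probability at most $x_i$ at every instant.
\item If more than $K$ requests arrive at an instant, some are denied.
\end{enumerate}
For large $K$, the plan exceeds the single-sequence ratio by a margin proportional to $1-x_i$, and the denials cost less than this margin.

\subsection{The plan of one sequence}
We first write the threshold rule of \cite{correa} in a convenient form. For $u\in[0,1]$, let
\begin{equation*}
\varepsilon(u):=1-(1-u)^{1/(n-1)},\qquad\psi(u):=n\int_0^u\varepsilon(y)\,dy .
\end{equation*}
The function $\psi$ is convex, with $\psi(1)=1$ and $\psi'\le n$. By Bernoulli's inequality, $\psi(u)\ge nu^2/(2(n-1))$. Set $\psi:=1$ beyond $1$. Choose $\beta_n\in(1,2]$ so that the recursion
\begin{equation}\label{rec}
u_0:=0,\qquad u_k:=u_{k-1}+\big(\beta_n-\psi(u_{k-1})\big)/n
\end{equation}
ends at $u_n=1$. This is possible by continuity, since the parameter $1$ gives $u_n<1$, and the parameter $2$ gives $u_n\ge1$. In Section~\ref{extr} we verify that $1/\beta_n=\gamma_n$. The increments in \eqref{rec} decrease, so $u_k\ge k/n$, and
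\begin{equation}\label{eighth}
\beta_n-1=\frac1n\sum_{k=0}^{n-1}\psi(u_k)\ge\frac{2n-1}{12n}\ge\frac18 .
\end{equation}

Fix a load $x\in(0,1]$. If $x\ge1/n$, let $\pi\in[0,1]$ solve $nx=\sum_{l=0}^{n-1}(1-\pi)^l$, and otherwise let $\pi:=1$. On $[1-x,1]$, define $\varepsilon_x(u):=\max\{\varepsilon(u),\pi\}$. The set where $\varepsilon_x>y$ has length $x$ for $y<\pi$, and length $(1-y)^{n-1}$ for $y\ge\pi$. Integrating over $y\in[0,t]$ gives
\begin{equation}\label{Hint}
n\int_{1-x}^1\min\{t,\varepsilon_x(u)\}\,du=H(x,t).
\end{equation}
Since $H(x,1)\le1$ and $\varepsilon_x\ge\varepsilon$, we have for $0\le r\le x$
\begin{equation}\label{Q}
\psi(x-r)\le Q(r):=n\int_{1-x}^{1-r}\varepsilon_x(u)\,du\le\psi(1-r).
\end{equation}
Set
\begin{equation*}
\lambda:=\frac{x}{x+(\beta_n-1)(1-x)},\qquad\alpha:=1+\lambda(\beta_n-1)\in(1,\beta_n],
\end{equation*}
and, starting from $r_0:=x$, define for $k\in[n]$
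\begin{equation*}
y_k:=1-Q(r_{k-1})/\alpha,\qquad w_k:=\min\{x,\;y_k,\;nr_{k-1}/\alpha\},\qquad r_k:=r_{k-1}-\alpha w_k/n .
\end{equation*}

The plan is initially active. If it is active at instant $k$, it requests an observation with probability $w_k/y_k$. It then draws $u$ uniformly from $[1-r_{k-1},1-r_k]$, and stops if the observed rank is at most $\varepsilon_x(u)$. Let $f_k(t)$ be the mean of $\min\{t,\varepsilon_x(u)\}$ over this interval. It is nondecreasing in $k$, over the instants with $w_k>0$. Since $w_kf_k(1)=y_k-y_{k+1}$, the plan is active at instant $k$ with probability $y_k$. Hence it requests with probability $w_k$, and it stops at that instant with a rank below $t$ with probability $w_kf_k(t)$.

\begin{lemma}\label{plan}
The plan has the following properties.
\begin{enumerate}[(a)]
\item $\sum_kw_k=nx/\alpha$ and $\sum_kw_kf_k(t)=H(x,t)/\alpha$.
\item $\alpha\le\beta_n\big(1-(1-x)/72\big)$.
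\item $w_1=x$, $y_2\ge1/2$, and $1-w_k\ge(k-1)^2/(4n^2)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) By \eqref{Hint}, it suffices to show that $r_n=0$. We prove $r_k\le\lambda(1-u_k)$ by induction. This holds for $k=0$, since $x\le\lambda$, and it is trivial if $r_k=0$. In the remaining cases, $w_k=x$ or $w_k=y_k$.

Suppose $w_k=x$, and let $d:=k/n$. The $w_l$ are nonincreasing, so $r_k=x(1-\alpha d)$. The increments in \eqref{rec} lie between $(\beta_n-1)/n$ and $\beta_n/n$. Hence $1-u_k\ge1-\beta_nd$ and $1-u_k\ge(\beta_n-1)(1-d)$, and
\begin{equation*}
1-\alpha d=\lambda(1-\beta_nd)+(1-\lambda)(1-d)\le\Big(\lambda+\frac{1-\lambda}{\beta_n-1}\Big)(1-u_k)=\frac\lambda x(1-u_k).
\end{equation*}

Suppose $w_k=y_k$. By \eqref{Q}, $r_k\le r_{k-1}+(\psi(1-r_{k-1})-\alpha)/n$. The right side is nondecreasing in $r_{k-1}$, so we may replace $r_{k-1}$ by $\lambda(1-u_{k-1})$. By convexity, $\psi(1-\lambda+\lambda u_{k-1})\le1-\lambda+\lambda\psi(u_{k-1})$. Thus
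\begin{equation*}
r_k\le\lambda(1-u_{k-1})-\lambda\big(\beta_n-\psi(u_{k-1})\big)/n=\lambda(1-u_k).
\end{equation*}

(b) We have $\beta_n-\alpha=(1-\lambda)(\beta_n-1)\ge(1-x)(\beta_n-1)^2$. By \eqref{eighth}, $(\beta_n-1)^2/\beta_n\ge1/72$.

(c) Since $y_1=1$ and $\alpha\le2\le n$, we have $w_1=x$. By (a) and monotonicity, $f_1(1)\le1/(nx)$, so $y_2\ge1-1/n\ge1/2$. Finally, let $d:=(k-1)/n$. Then $x-r_{k-1}\ge\alpha dw_k$, and \eqref{Q} gives $w_k\le y_k\le1-d^2w_k^2/2$. If $w_k^2\ge1/2$, this proves the claim. Otherwise $1-w_k>1/4$.
\end{IEEEproof}

\subsection{The cost of contention}
We run the plans with loads $x_1,\ldots,x_M$ side by side. Requests are granted or denied before the current thresholds are drawn and the current elements are seen. A denied plan receives a simulated uniform rank, so denials do not affect the evolution of the plans. An element is selected when a plan stops on a granted request. Unused observations are ignored.

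We use two known facts. First, suppose that requests are independent, with probabilities whose sum is at most $K$. Then some randomized rule grants at most $K$ of them, and grants each request with conditional probability at least $1-\delta_K$ \cite{yan,cvz}. Second, numbers in $[0,1]$ with an integer sum $l$ are the inclusion probabilities of a random set of size exactly $l$, whose indicators have nonpositive pairwise covariances \cite{srin}.

\begin{theorem}\label{many}
For all $M$, $K$, $n$ and all distributions,
\begin{equation*}
V\ge(1-\delta_K)\,\gamma_nW .
\end{equation*}
If $K\ge10^9$, then $V\ge\gamma_nW\ge\Gamma W$, and $\gamma_n$ is the best constant for each such $K$, each $M\ge K$, and each $n$.
\end{theorem}
\begin{IEEEproof}
For the first claim, run the plans independently and apply the first fact at each instant. By Lemma~\ref{plan}(a), sequence $i$ selects a rank below $t$ with probability at least $(1-\delta_K)H(x_i,t)/\beta_n$. The claim follows from \eqref{relax}.

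For the second claim, we use the second fact to draw the requests of the first instant as a set of size exactly $K$, and we grant them all. All other randomness of the plans is independent. Fix an instant $k\ge2$. Let $\chi_j$ indicate a request by plan $j$, and let $w_{j,k}\le x_j$ be its mean. If $\sum_j\chi_j\le K$, we grant all requests. Otherwise, we deny the request of plan $i$ with probability
\begin{equation*}
(1-x_i)\,\frac{\sum_j\chi_j-K}{\sum_j(1-x_j)\chi_j}.
\end{equation*}
The denominator exceeds the numerator by $\sum_jx_j(1-\chi_j)\ge0$. Hence these numbers are probabilities. They sum to $\sum_j\chi_j-K$, so exactly that many denials can be arranged.

Fix $i$, and let
\begin{equation*}
Y:=1-K+\sum_{j\ne i}\chi_j,\qquad G:=\sum_{j\ne i}x_j(1-\chi_j),\qquad\Lambda:=\Exp G .
\end{equation*}
When $\chi_i=1$, the denial probability is $(1-x_i)Y^+/(Y^++G)$, with $0/0:=0$.

Given the set of the first instant, the $\chi_j$ are independent. The conditional mean of $\chi_j$ is $w_{j,k}/y_{j,2}\le2w_{j,k}$ if $j$ is outside this set, and is a constant no larger than that if $j$ is inside. Thus the $\chi_j$ have nonpositive covariances, and $\Exp[\chi_if]\le2w_{i,k}\Exp f$ for every nonnegative function $f$ of the other requests. Both $Y$ and $G$ therefore have variance at most $\sum_{j\ne i}w_{j,k}(1-w_{j,k})\le\Lambda$. Also $\Exp Y\le1$, so $\Exp Y^+\le1+\sqrt\Lambda/2$. By Chebyshev's inequality,
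\begin{equation*}
\Exp\frac{Y^+}{Y^++G}\le\Pro(G<\Lambda/2)+\frac{2\,\Exp Y^+}\Lambda\le\frac6\Lambda+\frac1{\sqrt\Lambda}.
\end{equation*}
The left side is also at most $1$, and hence it is at most $3/\sqrt\Lambda$. By Lemma~\ref{plan}(c) and $k\ge2$, we have $\Lambda\ge(K-1)k^2/(16n^2)$. Consequently, plan $i$ is denied at instant $k$ with probability at most $(1-x_i)w_{i,k}\kappa_k$, where
\begin{equation*}
\kappa_k:=\min\{1,\eta n/k\},\qquad\eta:=24/\sqrt{K-1}.
\end{equation*}
This bound is trivially valid for $k=1$ as well.

We now drop the index $i$. Since $f_k(t)$ is nondecreasing and $\kappa_k$ is nonincreasing in $k$, Chebyshev's sum inequality and Lemma~\ref{plan}(a) give, for $t>0$,
\begin{equation*}
\frac{\sum_kw_kf_k(t)\kappa_k}{\sum_kw_kf_k(t)}\le\frac{\sum_kw_k\kappa_k}{\sum_kw_k}\le\frac\alpha n\sum_{k=1}^n\kappa_k\le2\eta\Big(1+\ln\frac1\eta\Big).
\end{equation*}
For $K\ge10^9$ we have $\eta<8\cdot10^{-4}$, and the right side is below $0.0131<1/72$. Therefore each sequence selects a rank below $t$ with probability at least
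\begin{equation*}
\Big(1-\frac{1-x}{72}\Big)\frac{H(x,t)}\alpha\ge\frac{H(x,t)}{\beta_n}=\gamma_nH(x,t),
\end{equation*}
by Lemma~\ref{plan}(b). With \eqref{relax}, we obtain $V\ge\gamma_nB\ge\gamma_nW$. As noted in Section II, no larger constant is possible.
\end{IEEEproof}

\textit{Remark}: These policies need only the concave program \eqref{relax} and one recursion of length $n$ per sequence, and not the joint dynamic program. Since $W\ge V$, they also earn the stated fractions of the optimal reward. The first bound exceeds $1-1/e$ for $K\ge7$. We have not optimized the number $10^9$. Whether $V\ge\gamma_nW$ holds for all $K$ and $n$ remains open.

\section{Examples}

\subsection{Bernoulli example}\label{bern}
Fix $K$ and an integer $L\ge2$. Let $M$ be a multiple of $K$, let $n=ML/K$, and let all elements be Bernoulli with mean $1/L$. By concavity, any fixed sample sizes give
\begin{equation*}
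V_d\le M\big(1-(1-1/L)^L\big).
\end{equation*}
Consider the policy that selects every $1$, and observes only unfinished sequences while at least $K$ of them remain. With $Y$ binomial with parameters $ML$ and $1/L$, it shows that
\begin{equation*}
V\ge\Exp\min\{M-K+1,Y\}\ge M-K+1-\tfrac12\sqrt{M(1-1/L)} .
\end{equation*}
Letting $M\to\infty$ and then $L\to\infty$, the resulting bound on $V_d/V$ tends to $1-1/e$. This completes the proof of Theorem~\ref{dec}. Already for $K=1$, $L=3$ and $M=100$, we have $V_d<70.4$ and $V>95.9$, so $V_d/V<0.735$. Allowing the selection of an unobserved element adds at most $M/L$ to either reward, and leaves the limit unchanged.

\subsection{Extremal example}\label{extr}
We verify that $\gamma_n=1/\beta_n$, using distributions of the type constructed in \cite{hk}. For $x=1$, the plan has $\alpha=\beta_n$ and $r_k=1-u_k$. By Lemma~\ref{plan}(a), it earns exactly $W/\beta_n$ on every single sequence. Hence $\gamma_n\ge1/\beta_n$.

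For the converse, let $\varepsilon_k:=\varepsilon(u_k)$, and define
\begin{equation*}
d_0:=1,\qquad d_j:=\frac{d_{j-1}}{1-\varepsilon_j}\quad(1\le j<n),\qquad v_k:=\sum_{j=k}^{n-1}d_j\quad(0\le k\le n).
\end{equation*}
Fix $0<\zeta<\varepsilon_1$. Let an element $X$ equal $v_k$ when its rank lies in $(\varepsilon_{k-1},\varepsilon_k]$, and add $1/\zeta$ to it when its rank is at most $\zeta$. For $k\in[n]$,
\begin{equation*}
\Exp(X-v_k)^+=1+\sum_{j=1}^{k-1}\varepsilon_jd_j=d_{k-1},
\end{equation*}
so $v_{k-1}=\Exp\max\{X,v_k\}$. Since $v_n=0$, the number $v_k$ is the optimal continuation reward after instant $k$, and $V=v_0$.

At instant $k$, the plan uses a rank threshold in $[\varepsilon_{k-1},\varepsilon_k]$. It therefore acts optimally unless its first threshold is below $\zeta$. That event is independent of the data, and its probability vanishes as $\zeta\to0$. Hence $W/\beta_n\ge(1-o(1))V$, and $\gamma_n\le1/\beta_n$.

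\end{document}
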